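# PrivPeel: Private Learning of Smoothed Categorical Bayes Networks in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding the Bayes network behind a private table. With $d$ columns and at most $k$ parents per column, searching over parent sets takes time $d^{\Theta(k)}$. Noisy sparse parities suggest that this is unavoidable in the worst case. We show that the barrier disappears under smoothed analysis.

Consider a categorical network whose conditional probability rows are independent random vectors, with bounded densities and entries bounded away from zero. For every graph of in-degree at most $k$, we recover the Markov equivalence class with probability $1-\beta$ in time $C(d/\beta)^{40}$. The constant $C$ depends only on $k$, the alphabet size and the two bounds. No variable order is given, and out-degree and treewidth are unrestricted.

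If a topological order is known, a second algorithm uses $\tilde O(d^2)$ records for fixed $k$ and confidence, which is optimal up to logarithms. It remains polynomial for $k=O(\log d)$. For fixed $k$, it also handles smoothed, positive, analytic conditional densities on $[0,1]$. Both algorithms yield differentially private generators that are accurate in total variation.

## 1 Introduction

A synthetic table is useful only if it preserves the dependence between its columns. Under differential privacy (DP; Dwork et al. 2006), successful synthesizers such as PrivBayes (Zhang et al. 2017) and AIM (McKenna et al. 2022) first select a few small groups of columns and then measure their marginals.

Selection is the bottleneck. Allowing $k$ parents per column creates $d^{\Theta(k)}$ candidates, so $k$ must be kept small even when some columns need more. Jia et al. (2025) proposed PrAda-GAN to avoid this search. It trains a sequential generator with a group lasso penalty, whose surviving weights indicate the parents. Their analysis takes a topological order as given and assumes that a nonconvex private min–max problem is nearly solved. Its error bounds vanish only when $d=o(\log n)$.

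This leaves the underlying question open. *Can parent sets be found, privately, in time whose exponent does not grow with their size?*

For worst-case networks the answer is believed to be no, even without privacy. A noisy parity of $k$ unknown bits is a network of in-degree $k$. Learning it requires $d^{\Omega(k)}$ resources in the statistical query model (Blum et al. 1994), and all known algorithms take time $d^{\Omega(k)}$ (see Valiant 2015).

Parities depend on exact cancellation, so it is natural to perturb the conditional probabilities. Perturbation makes each edge visible, but does not say where to look. One column with many children can make all pairs of columns correlated, and conditioning on all other columns requires exponentially many records.

We answer the question positively for smoothed networks. Our contributions are:

- **Unknown order.** For categorical networks with independently smoothed, uniformly positive rows, we recover the equivalence class in time $C(d/\beta)^{40}$ (Theorem 1). To our knowledge, this is the first guarantee from samples that covers all graphs of in-degree $k$ with an exponent independent of $k$, assuming only smoothing and positivity.
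- **Known order.** In the same model, we give an algorithm with the optimal exponent of $d$ in its sample size. It runs in polynomial time for logarithmic in-degree. For fixed in-degree, it extends to positive analytic conditionals on $[0,1]$ with one random coefficient per edge (Theorem 2).
- **Private synthesis.** Under the same assumptions, both algorithms give $(\varepsilon,\delta)$-DP generators with small total variation error, without any optimization assumption (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 give the method and its guarantees, and Section 5 concludes. The proofs are in Appendix C.

## 2 Related Work

**Private Synthesis.** Li, Wang and Cheng (2023) analyze the accuracy of marginal-based synthesizers. Ghazi et al. (2026) study fixed-parameter tractability for private synthetic data. Our concern is the cost of discovering an unknown graph. We privatize its discovery by the stability method of Thakurta and Smith (2013).

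**Structure Learning.** The PC algorithm (Spirtes, Glymour and Scheines 2000), factor graph learning (Abbeel, Koller and Ng 2006) and selective greedy equivalence search (Chickering and Meek 2015) have exponents that grow with a degree parameter. Faster guarantees impose further conditions, such as incoherence (Barik and Honorio 2018) or entropy and greedy-selection conditions (Gao and Aragam 2021). Faithfulness is generic (Meek 1995), but its quantitative form is restrictive (Uhler et al. 2013).

The closest algorithm is MARVEL (Mokhtarian et al. 2021). It removes nodes recursively using $O(d^2+dk^22^k)$ independence tests, and we adapt its removal strategy and local test. However, it starts from Markov blankets found with conditioning sets as large as $d-2$. Our main task is to replace that oracle with samples.

**Smoothed Analysis.** We use the bounded-density form (Beier and Vöcking 2004) of smoothed analysis (Spielman and Teng 2004). Kalai, Samorodnitsky and Teng (2009) learn juntas under smoothed product distributions. Chandrasekaran and Klivans (2025) extend junta learning to Markov random fields with smoothed external fields, after learning the field's structure. We perturb more parameters, but need no knowledge of the structure of the covariates. Gaitonde, Moitra and Mossel (2025) bypass the parity barrier by observing dynamics instead of independent records.

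## 3 Proposed Method

### 3.1 Problem Definition

We observe a dataset $\mathcal D$ of $n$ independent copies of $X=(X^1,\dots,X^d)\sim\mathrm P$, where $d\ge2$. Unless stated otherwise, each column takes values in $\{0,\dots,q-1\}$ with $q\ge2$. We want a private generator whose law $\widehat{\mathrm P}$ is close to $\mathrm P$.

**Definition 1 (Differential privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$$
for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

We write $X^S=(X^j)_{j\in S}$. The failure probability is $\beta\in(0,1/2]$, and $R=d/\beta$. Time is counted in arithmetic operations.

### 3.2 Generators and Bayes Network

**Assumption 1 (Bayes network).** There is a directed acyclic graph (DAG) $G$ on $[d]$, with parent sets $\Pi_j$ of size at most $k$, where $k\ge1$, such that
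$$\mathrm P(x)=\prod_{j=1}^d p_j(x^j\mid x^{\Pi_j}).$$

Sampling these conditionals in a topological order gives a sequential generator. We call $p_j$ a *table* and each $p_j(\cdot\mid u)$ a *row*. For the analysis, fix a topological order $\prec$. It need not agree with the column labels.

Two DAGs are *Markov equivalent* if they encode the same conditional independences. This holds exactly when they have the same skeleton and the same unshielded colliders (Verma and Pearl 1990). Without an order, the equivalence class is the natural target.

Let $N_H(j)$ be the set of parents and children of $j$ in an induced subgraph $H=G[A]$.

**Definition 2 (Removable node).** A node $j$ is *removable* in $H$ if every child $w$ of $j$ satisfies
$$\mathrm{pa}_H(w)=\{v\in N_H(j)\cup\{j\}:v\prec w\}.$$

Every sink is removable. Starting from $A_1=[d]$, let $j_t$ be the smallest removable label in $G[A_t]$, and put
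$$S_t=N_{G[A_t]}(j_t),\qquad A_{t+1}=A_t\setminus\{j_t\}.$$
Let $G^\circ$ be the DAG in which $j_t$ has parent set $S_t$. These objects do not depend on the tables. We will show that $G^\circ$ is equivalent to $G$, and recover it exactly.

### 3.3 Adaptive Feature Selection

Split the data into a small part $\mathcal D_1$ and a much larger part $\mathcal D_2$, of sizes $n_1$ and $n_2$. The first proposes neighborhoods and the second checks them.

**Screening.** For $1\le|I|\le2$, define the feature $\phi_I(x)=\prod_{v\in I}\mathbf 1(x^v=1)$. View functions of a record as vectors indexed by $\mathcal D_1$, with the empirical $L^2$ inner product. For a level $b\in(0,1)$, the procedure $\mathrm{Screen}(A,j)$ has four steps.

1. Take all features with $I\subseteq A\setminus\{j\}$. Repeatedly delete the one farthest from the span of the other remaining features, breaking ties by a fixed rule.
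2. Apply Gram–Schmidt in the reverse order of deletion, obtaining orthonormal vectors $e_I$. Set $e_I=0$ if its residual vanishes.
3. Let $y=\mathbf 1(X^j=1)$. For $m\in[k]$, let $L_m$ be the union of all $I$ with $|\langle y,e_I\rangle|\ge b^{1/m}$.
4. Return the empty set and, for each $m$, all $m$-element subsets of $L_m$.

Bessel's inequality gives $|L_m|\le2b^{-2/m}$. Hence, on every dataset, the number of candidates is at most
$$1+\sum_{m=1}^k\frac{2^mb^{-2}}{m!}\le1+2kb^{-2}.\tag{1}$$
This is where $k$ leaves the exponent.

Ghoshal and Honorio (2018) use the rule in step 1 to find a causal order in linear models. Here the order need not be causal. It only has to keep the residuals large without looking at column $j$.

**Testing.** A *triple* $(v,w\mid T)$ consists of distinct nodes $v,w$ and a set $T$ of at most $k$ other nodes. Define
$$\Delta(v,w\mid T)=P_{00}P_{11}-P_{01}P_{10},\qquad P_{aa'}=\mathrm P(X^v=a,\ X^w=a',\ X^T=0).$$
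This vanishes when $X^v\perp X^w\mid X^T$. Let $\widehat\Delta$ be its plug-in estimate from $\mathcal D_2$. A pair $(j,S)$ *passes in $A$* at threshold $\tau$ if both conditions hold:

- **(i)** $|\widehat\Delta(j,v\mid S)|<\tau$ for every $v\in A\setminus(S\cup\{j\})$.
- **(ii)** $|\widehat\Delta(v,w\mid T)|\ge\tau$ for every triple with $j\in\{v,w\}\cup T\subseteq S\cup\{j\}$.

> **Algorithm 1: Peel**
>
> 1. Set $A=[d]$.
> 2. Test every pair $(j,S)$ with $j\in A$ and $S\in\mathrm{Screen}(A,j)$.
> 3. If no pair passes, return the empty graph. Otherwise take a passing pair with the smallest $j$, make $S$ the parent set of $j$, and delete $j$ from $A$.
> 4. Repeat steps 2 and 3 until $A$ is empty, and return the graph.

### 3.4 Private Generation

**PrivPeel** runs Algorithm 1 on each of
$$B=\left\lceil4+\frac4\varepsilon\log\frac2{\beta\delta}\right\rceil$$
disjoint blocks of records. If an order is known, it uses Algorithm 2 of Appendix B instead.

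Let $V$ be the count of the most frequent output, with ties broken by a fixed rule. That graph is released if
$$V+\mathrm{Lap}(1/\varepsilon)\ge B/2+1+\varepsilon^{-1}\log(1/\delta).$$
Otherwise the empty graph is released. The conditionals of the released graph are then fitted on fresh records with Laplace noise, as described in Appendix B.

## 4 Theoretical Guarantees

### 4.1 Assumptions

Identify a row with its last $q-1$ entries, a point of $[0,1]^{q-1}$.

**Assumption 2 (Smoothed tables).** The rows of all tables are independent random vectors. Each has density at most $K$, and all $q$ of its entries are at least $c>0$ almost surely.

For example, with binary columns an adversary may choose the graph and arbitrary probabilities in $[c+\sigma,1-c-\sigma]$. Each probability then receives independent uniform noise on $[-\sigma,\sigma]$, giving $K=1/(2\sigma)$. Such networks need not be strongly faithful. The two ends of a long path have exponentially weak dependence.

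For continuous columns we use the following alternative, with $\psi(x)=\sqrt3(2x-1)$.

**Assumption 3 (Smoothed analytic conditionals).** The columns take values in $[0,1]$, with conditional densities
$$p_j(x^j\mid x^{\Pi_j})=\bar p_j(x^j\mid x^{\Pi_j})+\sum_{i\in\Pi_j}\xi_{ji}\,\psi(x^i)\psi(x^j).$$
The $\xi_{ji}$ are independent with densities at most $K$, and $c\le p_j\le1/c$ almost surely. For every $r\ge1$, the fixed function $\bar p_j$ is uniformly within $Ke^{-cr}$ of a polynomial of degree at most $r$ in each variable.

The algorithms know $k,q,c,K$. Throughout, $C$ denotes a constant depending only on these parameters, and $O(\cdot)$ hides absolute constants. Probabilities are over the perturbation, the records and any added noise.

### 4.2 Structure Recovery without an Order

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For suitable $b,\tau,n_1,n_2$, Algorithm 1 uses at most $CR^{35}$ records and time $CR^{40}$. With probability at least $1-\beta$, it returns $G^\circ$, which is Markov equivalent to $G$ and has in-degree at most $k$.*

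Thus smoothed structure learning is fixed-parameter tractable in the in-degree. The proof has three ingredients.

First, Bessel's inequality keeps the screening lists short. Each of $m$ true neighbors has $m$ chances to enter a list, which pays for the large threshold $b^{1/m}$.

Second, the data cannot distinguish a true sink from a sink of an equivalent graph. We show that smoothness survives any number of removals of either kind, with constants that do not deteriorate.

Third, the candidates depend on the tables, and a union bound over all possible candidates would restore the factor $d^k$. But $\mathcal D_1$ cannot resolve a table at scales below $1/n_1$. At that scale the table remains generic, and the larger sample $\mathcal D_2$ exposes the false candidates.

We have not optimized the exponents, and our constant $C$ is doubly exponential in $k$. The theorem is a complexity classification and does not give a practical running time.

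### 4.3 Recovery Leveraging a Known Order

**Theorem 2.** *Suppose that Assumption 1 holds and that $1,\dots,d$ is a topological order.*

*(a) Under Assumption 2, Algorithm 2 returns $G$ with probability at least $1-\beta$ from $n=c^{-O(k)}K^2R^2\log R$ records, in time $O(kd^2n)$.*

*(b) Under Assumption 3, it does so from $CR^2\log^{O(k)}R$ records, in time $Cd^2R^2\log^{O(k)}R$.*

*(c) Under Assumption 2 with $k=1$, $q=K=2$ and $c=1/4$, any algorithm that recovers every such $G$ with probability at least $2/3$ needs $\Omega(d^2)$ records.*

For fixed $c$, part (a) is polynomial even when $k=O(\log d)$ and the perturbation is polynomially small. The number $k$ is only an upper bound, and each column receives its own true parent set.

### 4.4 Private Synthesis

**Theorem 3.** *Let $\alpha,\varepsilon,\delta\in(0,1)$. PrivPeel is $(\varepsilon,\delta)$-DP on all datasets. Under the assumptions of Theorem 1, 2(a) or 2(b), let $n_0$ be the corresponding sample size at failure probability $\beta/12$. With*
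$$Bn_0+\Lambda d^2\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\right)\log R$$
*records, with probability at least $1-\beta$, it returns a graph equivalent to $G$ and a sequential generator satisfying $\mathrm{TV}(\widehat{\mathrm P},\mathrm P)\le\alpha$.*

*Here $\Lambda=c^{-O(k)}$ for categorical columns and $\Lambda=C\log^{O(k)}(2d/\alpha)$ for continuous ones. The running time is $C$ times a polynomial of absolute degree in $R$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.*

The Wasserstein error is therefore at most $\alpha$ times the diameter of the domain. Smoothing is used only for accuracy.

## 5 Conclusion

For smoothed, uniformly positive categorical networks, the $d^{\Theta(k)}$ search over parent sets is unnecessary, even with an unknown order and a privacy constraint. Our algorithms are not GANs, and we make no claim about the training of PrAda-GAN. Two extensions remain open when the order is unknown: polynomial time for logarithmic in-degree, and continuous columns.

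## Appendix A: An Example of Peeling

In the path $1\to2\to3$, nodes 1 and 3 are removable and node 2 is not. Peeling removes 1, then 2, then 3. Thus $G^\circ$ is the equivalent path $3\to2\to1$.

The first screening step must therefore work for the conditional law of $X^1$ given $X^2$, which is not one of the independently smoothed tables. Lemma 2 deals with this difficulty.

## Appendix B: Methodologies

### B.1 Fitting the Conditionals

For categorical columns, compute the cell frequencies of each node together with its parents, and normalize the rows. In the private version, first add independent $\mathrm{Lap}(2d/(n\varepsilon))$ noise to each frequency and truncate at zero. A zero row is replaced by the uniform row.

For continuous columns, let $\Psi$ be the vector of orthonormal tensor Legendre polynomials in $(x^{\Pi_j},x^j)$, of degree at most $r$ in each variable. Put $J=(2r+1)^{k+1}$. Then $\Psi$ has at most $J$ entries, each bounded by $\sqrt J$. Estimate
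$$\Sigma=\mathbb E\int_0^1(\Psi\Psi^\top)(X^{\Pi_j},y)\,dy,\qquad \mu=\mathbb E\,\Psi(X^{\Pi_j},X^j)$$
by sample averages. In the private version, add independent $\mathrm{Lap}(4dJ^3/(n\varepsilon))$ noise to every entry.

Set $\hat\theta=\widehat\Sigma^{-1}\hat\mu$, or $\hat\theta=0$ if the matrix is singular. Obtain $\hat p_j$ by normalizing $\max(\hat\theta^\top\Psi,c)$ in the variable $x^j$.

### B.2 An Algorithm for a Known Order

For categorical columns, put
$$\chi(x)=\mathbf 1(x=1),\qquad \omega(x)=\mathbf 1(x=0),\qquad \psi=\chi-\omega.$$
For continuous columns, keep $\psi$ as in Assumption 3, and put $\chi=\psi$ and $\omega=1$. Define the inverse-probability-weighted contrast (Horvitz and Thompson 1952)
$$D_j(i,U)=\mathbb E\left[\chi(X^j)\,\frac{\psi(X^i)}{p_i(X^i\mid X^{\Pi_i})}\prod_{l\in U}\frac{\omega(X^l)}{p_l(X^l\mid X^{\Pi_l})}\right],$$
where the expectation is over $X\sim\mathrm P$. Let $\widehat D_j$ be the sample average computed with the fitted conditionals.

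> **Algorithm 2: Backward scan**
>
> For $j=1,\dots,d$:
>
> 1. Set $U=\emptyset$.
> 2. For $i=j-1,\dots,1$, add $i$ to $U$ if $|U|<k$ and $|\widehat D_j(i,U)|\ge\tau'$.
> 3. Make $U$ the parent set of $j$, and fit $\hat p_j$ without noise.

## Appendix C: Proofs

Conditioning along a topological order gives
$$\mathrm P(X^T=x^T)\ge c^{|T|}\qquad\text{for all }T\text{ and }x^T.\tag{2}$$
The same bound holds for marginal densities under Assumption 3.

We also use two standard Markov properties. Given its parents, a node is independent of its other predecessors. Given its *blanket*, which consists of its neighbors and the other parents of its children, it is independent of all remaining nodes.

### C.1 Proof of Theorem 1

**Lemma 1 (Peeling).** *For every $t$, the law of $X^{A_t}$ factorizes over $G[A_t]$, and $|S_t|\le k$. The conditional law of $X^{j_t}$ given $X^{A_{t+1}}$ depends only on $X^{S_t}$. Moreover, $G^\circ$ is equivalent to $G$.*

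*Proof.* The argument is a sequence of covered edge reversals (Chickering 1995).

Assume the factorization over $H=G[A_t]$. Let $w_1\prec\dots\prec w_s$ be the children of $j=j_t$. Removability says that
$$\mathrm{pa}_H(w_l)=\mathrm{pa}_H(j)\cup\{j,w_1,\dots,w_{l-1}\}.\tag{3}$$
Hence $|S_t|$ is the in-degree of $w_s$, or of $j$ if $s=0$, and is at most $k$.

Only the tables of $j,w_1,\dots,w_s$ involve $x^j$. Their product is a probability kernel from $x^{\mathrm{pa}_H(j)}$ to these $s+1$ variables. Refactor it in the order $w_1,\dots,w_s,j$. This gives a factorization over the DAG $H'$ obtained by reversing the edges out of $j$. In $H'$, the node $j$ is a sink with parents $S_t$. Summing it out gives the factorization over $G[A_{t+1}]$.

By (3), every other parent of a child of $j$ is adjacent to $j$. Also, every child of $j$ is adjacent to all other neighbors of $j$. So the reversals neither destroy nor create an unshielded collider, and $H'$ is equivalent to $H$.

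Adding a sink with the same parents to two equivalent DAGs preserves equivalence. Backward induction on $t$ finishes the proof. ∎

For $A=A_t$, let $p_v^A$ be the conditional table of $X^v$ given $X^{\Pi_v\cap A}$. Let $\vartheta_t$ denote the collection of all tables $p_v^{A_{t+1}}$. It determines the law of $X^{A_{t+1}}$. Put
$$f_t(u)=\mathrm P(X^{j_t}=1\mid X^{S_t}=u).$$

**Lemma 2 (Inherited Smoothness).** *Let $m=|S_t|$. For every measurable $F\ge0$,*
$$\mathbb E\,F(\vartheta_t,f_t)\le C\sup_\vartheta\int_{[0,1]^{q^m}}F(\vartheta,f)\,df,$$
*where $\vartheta$ ranges over all positive tables on $G[A_{t+1}]$.*

*Proof.* **Step 1: any $k+1$ of the tables $p_v^A$ have joint density at most $C$.** We have
$$p_v^A(\cdot\mid u)=\sum_z\mathrm P(X^{\Pi_v\setminus A}=z\mid X^{\Pi_v\cap A}=u)\;p_v(\cdot\mid u,z).$$
Condition on the original tables of all nodes preceding $v$. This fixes the weights in the sum, and all $p_w^A$ with $w\prec v$.

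Different values of $u$ use disjoint rows of $p_v$, and each sum has a weight of at least $q^{-k}$. The rows of $p_v^A$ are therefore conditionally independent, with densities at most $Kq^{k(q-1)}$. The chain rule proves the claim.

**Step 2: the tables $p_v^{A_t}$ form independent blocks of size at most $k+1$.** Call $v_1,\dots,v_a$ a *chain* if
$$\mathrm{pa}(v_{l+1})=\mathrm{pa}(v_l)\cup\{v_l\}\qquad\text{for all }l<a.$$
A chain has at most $k+1$ nodes. Since $v_l$ is the last parent of $v_{l+1}$, a chain extends backward in at most one way.

We show by induction that $A_t$ has a deterministic partition into chains of $G[A_t]$ whose tuples of tables are mutually independent. For $t=1$, take singletons.

By (3), $(j,w_1,\dots,w_s)$ is a chain. If a block contains one of its nodes, then all later nodes of that block are children of $j$. So the block ends at a node of this chain. By uniqueness of backward extension, the union $\Gamma$ of all such blocks is itself a chain ending in $j,w_1,\dots,w_s$.

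After $j$ is deleted, $\Gamma\setminus\{j\}$ is still a chain, possibly empty. By the proof of Lemma 1, its new tables are functions of the old tables of $\Gamma$. The other blocks contain no child of $j$, so their parents and tables do not change. This completes the induction.

**Step 3: change variables.** By Steps 1 and 2, the tables of $\Gamma$ have density at most $C$ conditionally on all other tables $p_v^{A_t}$.

Consider the map from the rows of a sequential factorization to the joint probability vector. It is a bijection between the interiors of the parameter sets. Its absolute Jacobian determinant is the product, over rows, of the probability of the conditioning prefix raised to the power $q-1$.

For the order $j,w_1,\dots,w_s$, this determinant is at least $1/C$, because all entries are at least $c$. For the order $w_1,\dots,w_s,j$, it is at most 1. Apply this to each of the at most $q^k$ values of $x^{\mathrm{pa}_H(j)}$. The refactored tables of $\Gamma$ then also have conditional density at most $C$.

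These refactored tables consist of the $\Gamma$-part of $\vartheta_t$ and the table of $j$ given $S_t$, whose coordinates include $f_t$. All coordinates lie in $[0,1]$. Integrating first over $f_t$ gives the lemma. ∎

**Lemma 3 (Screening).** *If $n_1\ge C(d^2+b^{-2})\log R$, then with probability at least $1-\beta/4-Cdb$, we have $S_t\in\mathrm{Screen}(A_t,j_t)$ for every $t$.*

*Proof.* **Step 1: all residuals are large.** We use the small-ball method (Koltchinskii and Mendelson 2015).

Order all features by their $\prec$-last node $w$. Among those with the same $w$, put $\{w\}$ first, followed by the pairs $\{v,w\}$ in the order of $v$.

Let $g$ be $\phi_{\{v,w\}}$ minus any linear combination of earlier features. Then
$$g=\phi_{\{w\}}\,(\phi_{\{v\}}-g_1)+g_2,$$
where $g_1$ depends only on nodes before $v$, and $g_2$ only on nodes before $w$.

Given its past, each indicator takes each of its two values with probability at least $c$. Thus $|\phi_{\{v\}}-g_1|\ge1/2$ with probability at least $c$. On that event, $|g|\ge1/4$ with conditional probability at least $c$. Therefore
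$$\mathrm P(|g|\ge1/4)\ge c^2.$$
For a singleton feature, the same argument applies with the bracket replaced by 1.

The sets $\{|g|\ge1/4\}$ are unions of two halfspaces in a feature space of dimension at most $d^2$. They have VC dimension $O(d^2)$. By the VC uniform convergence theorem, with probability at least $1-\beta/8$, all these functions $g$ satisfy $|g|\ge1/4$ on at least a $c^2/2$ fraction of $\mathcal D_1$.

On this event, every feature is at distance at least $\gamma=c/6$ from the span of the earlier ones. Every nonempty set of features therefore contains one, its last, at distance at least $\gamma$ from the span of the others. So the greedy rule makes all Gram–Schmidt residual norms at least $\gamma$, in every call.

**Step 2: each neighbor has a large coefficient.** Fix $t$ with $m=|S_t|\ge1$, and fix $v\in S_t$. Consider the $m$ features
$$\mathcal I_v=\{\{v,w\}:w\in S_t\},$$
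which include $\{v\}$. Fix the columns $A_{t+1}$ of $\mathcal D_1$, and suppose that their residual norms are at least $\gamma$. These columns determine the vectors $e_I$ and the linear map
$$\mathbf Lf=\big(\langle f(X^{S_t}),e_I\rangle\big)_{I\in\mathcal I_v},\qquad f\in\mathbb R^{q^m}.$$

Let $\Xi$ be the $q^m\times m$ zero-one matrix whose columns are the truth tables of the features in $\mathcal I_v$. In the Gram–Schmidt order, $\mathbf L\Xi$ is triangular with diagonal entries at least $\gamma$.

Each $m\times m$ minor of $\Xi$ has absolute value at most $m!$. By the Cauchy–Binet formula, some $m\times m$ minor of $\mathbf L$ has absolute value at least $\gamma^mq^{-m^2}$. Integrating over those $m$ coordinates first,
$$\mathrm{vol}\{f\in[0,1]^{q^m}:\|\mathbf Lf\|_\infty\le2b^{1/m}\}\le q^{m^2}(4/\gamma)^m\,b\le Cb.\tag{4}$$

Let $F(\vartheta,f)$ be the probability, over columns $A_{t+1}$ drawn with tables $\vartheta$, that their residual norms are at least $\gamma$ and $\|\mathbf Lf\|_\infty\le2b^{1/m}$. By Fubini's theorem and (4), $\int F(\vartheta,f)\,df\le Cb$ for every $\vartheta$. Lemma 2 gives $\mathbb EF(\vartheta_t,f_t)\le Cb$. A union bound over $t$ and $v$ costs $Cdb$.

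**Step 3: sampling error.** Given the tables and the columns $A_{t+1}$, Lemma 1 shows that the entries of $y$ are independent Bernoulli variables with means $f_t(X^{S_t})$. Hoeffding's inequality gives
$$\mathbb P\big(|\langle y-f_t(X^{S_t}),e_I\rangle|>b\big)\le2e^{-2n_1b^2}.$$
The union over all $t$ and all features $I\subseteq S_t$ has probability at most $\beta/8$.

Outside the exceptional events, every $v\in S_t$ belongs to some $I$ with
$$|\langle y,e_I\rangle|\ge2b^{1/m}-b\ge b^{1/m}.$$
Hence $S_t\subseteq L_m$. The empty set is always returned, which covers $m=0$. ∎

Call a triple $(v,w\mid T)$ *linked* if $v,w$ are adjacent in $G$ or have a common child in $T$.

**Lemma 4 (Tests Chosen from a Small Sample).** *Let $\mathcal T$ be a family of at most $M$ triples, determined by $G$ and $\mathcal D_1$. For $s>0$, the probability that some linked triple in $\mathcal T$ has $|\Delta|\le s$ is at most $CdMn_1\sqrt s$.*

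*Proof.* We use the inequality of Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^\ell$ is a convex body, $E\subseteq Q$ has positive volume, and $g$ is a polynomial of degree at most 2, then
$$\sup_Q|g|\le\left(\frac{4\ell\,\mathrm{vol}\,Q}{\mathrm{vol}\,E}\right)^2\sup_E|g|.\tag{5}$$

Assign each linked triple a *pivot* $z$. This is the head of the edge between $v$ and $w$ if there is one, and a common child in $T$ otherwise.

Fix $z$ and condition on all other tables. Write the table of $z$ as $\theta\in[0,1]^\ell$, where $\ell\le q^{k+1}$. Its density is at most $K^{q^k}$ and is supported on the set $\Theta$ of tables with entries at least $c$. Since $\mathrm P$ is affine in $\theta$, each $\Delta$ is a polynomial in $\theta$ of degree at most 2.

For a triple with pivot $z$, this polynomial is large somewhere. If $v\to w=z$, evaluate it at the deterministic table $X^w=X^v$. If $z$ is a common child, use $X^z=\mathbf 1(X^v\ne X^w)$. In both cases $P_{01}=P_{10}=0$, while $P_{00},P_{11}\ge c^{k+1}$ as in (2). Therefore
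$$\sup_{[0,1]^\ell}|\Delta|\ge c^{2k+2}.$$

Partition $[0,1]^\ell$ into cubes $Q$ of side $h=1/\lceil qn_1/c\rceil$. A univariate quadratic bounded by 1 on $[-h/2,h/2]$ is bounded by $8/h^2$ at the point 1. Applying this on lines through the center of $Q$ gives $\sup_Q|\Delta|\ge h^2c^{2k+2}/8$. By (5),
$$\mathrm{vol}\{\theta\in Q:|\Delta(\theta)|\le s\}\le Cn_1\sqrt s\;\mathrm{vol}\,Q.\tag{6}$$

For each cube meeting $\Theta$, choose $\theta_Q\in Q\cap\Theta$. For $\theta\in Q\cap\Theta$, every table entry differs from that of $\theta_Q$ by at most $qh\le c/n_1$. The likelihood of any dataset thus satisfies
$$\mathcal L_\theta(\mathcal D_1)\le(1+1/n_1)^{n_1}\mathcal L_{\theta_Q}(\mathcal D_1)\le e\,\mathcal L_{\theta_Q}(\mathcal D_1).$$

For a fixed value of $\mathcal D_1$, the family $\mathcal T$ does not depend on $\theta$. By (6), the probability that it contains a triple with pivot $z$ and $|\Delta|\le s$ is at most
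$$K^{q^k}\sum_Q\sum_{\mathcal D_1}e\,\mathcal L_{\theta_Q}(\mathcal D_1)\cdot M\cdot Cn_1\sqrt s\;\mathrm{vol}\,Q\le CMn_1\sqrt s.$$
Summing over $z$ proves the lemma. ∎

**Lemma 5 (Exact Selection).** *Let $H=G[A_t]$. Suppose that, among the triples used to test $(j,S)$, the linked ones have $|\widehat\Delta|\ge\tau$ and the conditionally independent ones have $|\widehat\Delta|<\tau$. Then $(j,S)$ passes in $A_t$ if and only if $j$ is removable in $H$ and $S=N_H(j)$.*

No condition is placed on the other triples, whose dependence may be arbitrarily weak.

*Proof.* Suppose that $j$ is removable and $S=N_H(j)$. By (3), $S$ is the blanket of $j$, so (i) holds.

Consider a triple in (ii). If $j\in\{v,w\}$, the pair is adjacent. Otherwise $j\in T$, and either $v,w$ are both parents of $j$, or they are adjacent by (3). The triple is linked in every case, so (ii) holds.

Conversely, suppose that $(j,S)$ passes. By (i), $S$ contains all neighbors of $j$, and in particular its children. By (i) again, it contains the other parents of those children. So $S$ contains the blanket of $j$.

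Suppose that $v\in S$ is not adjacent to $j$. Restrict $H$ to the nodes up to and including the later of $j$ and $v$. The corresponding marginal factorizes over this subgraph, in which $j$ and $v$ have no common child. The blanket $T$ of $j$ in the subgraph is thus contained in $S\setminus\{v\}$, and $X^j\perp X^v\mid X^T$. This contradicts (ii). Hence $S=N_H(j)$.

Finally, let $w$ be a child of $j$. Its parents lie in $S\cup\{j\}$ and include $j$. If some $v\in S\cup\{j\}$ preceded $w$ without being its parent, the triple $(v,w\mid\mathrm{pa}_H(w))$ would violate (ii). So $j$ is removable. ∎

**Proof of Theorem 1.** Choose constants $C_1,\dots,C_4$, each sufficiently large given the previous ones, and set
$$b=\frac1{C_1R},\qquad n_1=\lceil C_2R^2\log R\rceil,\qquad \tau=\frac1{C_3R^{17}},\qquad n_2=\lceil C_4R^{35}\rceil.$$
The conclusion of Lemma 3 then fails with probability at most $\beta/2$.

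Let $\mathcal T$ contain all triples that Algorithm 1 would test if its working sets were $A_1,\dots,A_d$. This family is determined by $G$ and $\mathcal D_1$. By (1), its size is at most $M=Cd^3b^{-2}\le CR^5$.

By Lemma 4, every linked triple in $\mathcal T$ has $|\Delta|>2\tau$, except with probability
$$CdMn_1\sqrt{2\tau}\le\frac{C\beta\log R}{\sqrt{C_3R}}\le\beta/4.$$

Given the tables, $\mathcal D_2$ is independent of $\mathcal T$. By Hoeffding's inequality, with probability at least $1-\beta/4$, all of the at most $4M$ required frequencies have error less than $\tau/4$. Then $|\widehat\Delta-\Delta|<\tau$ throughout $\mathcal T$.

Suppose that all three good events hold and that the working set is $A_t$. By Lemma 5, every passing pair consists of a removable node and its neighborhood. By Lemmas 3 and 5, the pair $(j_t,S_t)$ is proposed and passes. The algorithm therefore selects it and moves to $A_{t+1}$. By induction it returns $G^\circ$, and Lemma 1 applies.

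On every dataset, testing takes time at most $CMn_2\le CR^{40}$. There are at most $d^2$ screening calls. Each takes $O(d^4n_1+d^{10})$ operations by elementary linear algebra, plus the enumeration in (1). This is within the same bound. ∎

### C.2 Proof of Theorem 2

**Lemma 6 (Fitting).** *Suppose that the fitting procedure receives $G$, or $G^\circ$ in the categorical case, and let $p_j$ denote the true conditionals for that graph. Let $\zeta\in(0,1/2]$. With probability at least $1-\beta/4$, it achieves $|\hat p_j/p_j-1|\le\zeta$ everywhere and for all $j$, provided that*
$$n\ge\Lambda_\zeta\,\zeta^{-2}\log R.$$
*The private version is $\varepsilon$-DP for every graph of in-degree at most $k$. It has the same accuracy if also $n\ge\Lambda_\zeta\,d\log R/(\zeta\varepsilon)$. Here $\Lambda_\zeta=c^{-O(k)}$ for categorical columns and $\Lambda_\zeta=C\log^{O(k)}(2/\zeta)$ for continuous ones.*

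*Proof.* The vectors of statistics have $\ell_1$-sensitivity at most $2d/n$ and $4dJ^3/n$, respectively. This gives privacy.

In the categorical case there are at most $dq^{k+1}$ cells, each of probability at least $c^{k+1}$ by (2). Additive error $\zeta c^{k+1}/3$ in each cell gives relative error at most $\zeta$ after normalization. Hoeffding's inequality and the Laplace tail bound give the stated sizes, since $q\le1/c$.

In the continuous case, (2) implies $\Sigma\succeq c^kI$. The perturbation has degree at most one in each variable. So there is a coefficient vector $\theta^*$ with $\|\theta^{*\top}\Psi-p_j\|_\infty\le Ke^{-cr}$. It satisfies
$$\|\theta^*\|_2\le C,\qquad \|\Sigma\theta^*-\mu\|_2\le JKe^{-cr}.$$

Suppose that all entries of $\widehat\Sigma$ and $\hat\mu$ have error at most $\eta\le c^k/(2J)$. Then
$$\|\hat\theta-\theta^*\|_2\le2c^{-k}\|\hat\mu-\widehat\Sigma\theta^*\|_2\le CJ(\eta+e^{-cr}).$$
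Hence $\|\hat\theta^\top\Psi-p_j\|_\infty\le CJ^2(\eta+e^{-cr})$.

Choose $r=\lceil C\log(2/\zeta)\rceil$ and $\eta=\zeta/(CJ^2)$ so that this is at most $c\zeta/3$. Truncation and normalization then leave relative error at most $\zeta$. There are at most $2dJ^2$ statistics, each an average of terms bounded by $J$. The same tail bounds finish the proof. ∎

**Proof of Theorem 2.** *Parts (a) and (b).* For $i<j$, let $U_{ij}=\{l\in\Pi_j:l>i\}$. In $D_j(i,U_{ij})$, the denominators cancel the factors of $i$ and $U_{ij}$ in the joint law. The other variables between $i$ and $j$ are not parents of $j$, so they integrate out. This leaves
$$D_j(i,U_{ij})=\mathbb E\int\chi(x^j)\psi(x^i)\prod_{l\in U_{ij}}\omega(x^l)\;p_j\big(x^j\mid X^{\Pi_j\cap[i-1]},x^i,x^{U_{ij}}\big).$$
The integral is over $x^i,x^{U_{ij}},x^j$, with respect to counting or Lebesgue measure.

If $i\notin\Pi_j$, then $p_j$ does not depend on $x^i$. Since $\psi$ integrates to zero, the contrast is exactly zero.

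Now let $i\in\Pi_j$. In the categorical case the contrast equals
$$\sum_u\mathrm P(X^{\Pi_j\cap[i-1]}=u)\,\big[p_j(1\mid u,1,0)-p_j(1\mid u,0,0)\big].$$
The weights do not depend on $p_j$, and one of them is at least $q^{-k}$. So the contrast has density at most $K'=Kq^k$. In the continuous case it equals $\xi_{ji}$ plus a term independent of $\xi_{ji}$, and has density at most $K'=K$.

Set $\tau'=\beta/(8kdK')$. With probability at least $1-\beta/2$, every edge $i\to j$ has $|D_j(i,U_{ij})|>2\tau'$.

Apply Lemma 6 with $\zeta=\tau'c^k/(12k)$. When $|U_{ij}|<k$, a summand of the contrast has at most $k$ denominators and is bounded by $3c^{-k}$. Replacing the true conditionals by fitted ones changes it by at most $6kc^{-k}\zeta=\tau'/2$.

By Hoeffding's inequality, with probability at least $1-\beta/4$, all of the at most $d^2$ sample averages with true conditionals have error less than $\tau'/2$. The stated sample sizes suffice for both estimates.

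On these events, induction on $j$, and backward induction on $i$, show that $U=U_{ij}$ whenever $i$ is examined, and that every decision is correct. There are at most $d^2$ averages and $d$ fits, which gives the running times.

*Part (c).* Include each edge $2l-1\to2l$ independently with probability $1/2$. Draw every row probability uniformly from $[1/4,3/4]$. The $\lfloor d/2\rfloor$ pairs are independent testing problems, so the optimal probability of solving all of them is the product of their optimal success probabilities.

For one pair, let $p_a=\mathrm P(X^{2l}=1\mid X^{2l-1}=a)$. Reveal $p_0$ and the table of $2l-1$. Without the edge, $p_1=p_0$. With the edge, $|p_1-p_0|\le h=1/(4\sqrt n)$ with probability at least $2h$.

On that event, the Kullback–Leibler divergence between the two sample laws is at most $16nh^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. The error probability for the pair is therefore at least $h/2$.

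The overall success probability is at most $\exp(-\lfloor d/2\rfloor/(8\sqrt n))$. It can reach $2/3$ only if $n=\Omega(d^2)$. ∎

### C.3 Proof of Theorem 3

*Privacy.* Changing one record changes at most one block output, so $V$ has sensitivity 1. If two neighboring datasets have the same most frequent graph, the release is a post-processing of the Laplace mechanism.

If their most frequent graphs differ, both have $V\le B/2+1$. Each then crosses the threshold with probability at most $\delta/2$. In either case the release satisfies $(\varepsilon,\delta)$-DP.

The released graph always has in-degree at most $k$. Fitting uses disjoint records and is $\varepsilon$-DP by Lemma 6. Hence the whole algorithm is $(\varepsilon,\delta)$-DP.

*Accuracy.* The target graph is $G^\circ$ or $G$, and is the same for all blocks. Each block misses it with probability at most $\beta/12$. By Markov's inequality, at least $3B/4$ blocks return it, except with probability $\beta/3$. The choice of $B$ then ensures its release, except with probability $\beta/4$.

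Apply Lemma 6 to the target graph with $\zeta=\alpha/d$. Except with probability $\beta/4$,
$$\widehat{\mathrm P}\ge(1-\alpha/d)^d\,\mathrm P\ge(1-\alpha)\,\mathrm P$$
pointwise, and so $\mathrm{TV}(\widehat{\mathrm P},\mathrm P)\le\alpha$. The three failure probabilities sum to less than $\beta$.

The time is that of $B$ structure runs and one fit. Since $\log^{O(k)}x\le Cx$ for $x\ge2$, the degree of the resulting polynomial is absolute. ∎
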